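# Halving the Greedy Bound for Submodular Maximization over Many Matroids with an Approximate Incremental Oracle

Claude

*Autonomous unpublished manuscript*

We study the maximization of a nondecreasing submodular set function over the intersection of $M$ matroids, given an *$\alpha$-approximate incremental oracle*. Such an oracle picks, from a set of candidates, an element whose incremental value is within a factor $\alpha$ of the best. Goundan and Schulz showed that the greedy algorithm has ratio $\alpha M+1$ in this setting. For every fixed $\epsilon>0$ and all sufficiently large $M$, we give a randomized algorithm with ratio $(\frac12+\epsilon)\alpha M$ in expectation. It never sees a value of the objective, and its running time is polynomial in the size of the ground set. Unlike greedy, it also asks for increments to dependent sets. We obtain the same ratio for exponentially large ground sets, provided that the constraints involve only polynomially many element types and the objective can be evaluated. In the absence of function values, no deterministic algorithm has ratio below $\alpha M$, and, for large $M$, no polynomial-time algorithm has ratio $\alpha M/(4+\epsilon)$ unless NP $\subseteq$ BPP.

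*Key words:* approximation algorithms; incremental oracle; matroid intersection; submodular functions

## 1. Introduction

The greedy algorithm needs very little information about a submodular objective. In each iteration it has only to be told which element to try next, and this advice may be approximate. It can therefore be used when incremental values can be ranked roughly but not measured. It can also be used when the ground set is so large that finding a best element is a hard problem in itself.

Goundan and Schulz (2007) determined the cost of such approximate advice. Their most general theorem states that, with an $\alpha$-approximate incremental oracle, greedy is an $(\alpha M+1)$-approximation algorithm over the intersection of $M$ matroids. Better algorithms are now known, but they evaluate the objective exactly and search the whole ground set. When either ability is missing, $\alpha M+1$ has, to our knowledge, remained the best bound for large $M$. In this work we reduce it by a factor tending to two as $M$ grows.

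### 1.1. Preliminaries

Let $E$ be a finite ground set. Throughout, $f:2^E\to\mathbb R$ is normalized, nondecreasing and submodular. The **incremental value** of $A$ to $B$ is
$$\rho_A(B)=f(A\cup B)-f(B),$$
and we write $\rho_e$ for $\rho_{\{e\}}$. This quantity is nonnegative, subadditive in $A$, and nonincreasing in $B$.

Fix a linear order on $E$, and let $X_{<e}=\{x\in X:x<e\}$. Then $\rho_X(B)=\sum_{e\in X}\rho_e(B\cup X_{<e})$. For $X\ne\emptyset$, we denote the smallest term of this sum by
$$\mu(X,B)=\min_{e\in X}\rho_e(B\cup X_{<e}).$$
By submodularity,
$$\mu(X',B')\ge\mu(X,B)\qquad\text{whenever }\emptyset\neq X'\subseteq X\text{ and }B'\subseteq B. \tag{1}$$

Let $(E,\mathcal F)$ be the intersection of $M$ matroids. Members of $\mathcal F$ are called independent. We put $f_{\max}=\max\{f(\{e\}):\{e\}\in\mathcal F\}$, assuming that some singleton is independent. We distinguish three oracles.

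- An **admissibility oracle** decides whether a given set belongs to $\mathcal F$.
- An **$\alpha$-approximate incremental oracle**, where $\alpha\ge1$, receives a *context* $B\subseteq E$ and a nonempty set $Q\subseteq E\setminus B$ of *candidates*. It returns an element $e\in Q$ with $\alpha\rho_e(B)\ge\max_{x\in Q}\rho_x(B)$, and nothing else.
- A **value oracle** returns $f(B)$ for a given set $B$. We use it only in Section 6.

The incremental oracle may choose adversarially among the valid answers, knowing the algorithm's past but not its future coin flips. As is customary for value oracles, the context need not be independent. The greedy algorithm makes no use of this freedom, but our algorithms do.

### 1.2. Problem Description and Literature Survey

Our problem is
$$z_{opt}=\max\{f(S):S\in\mathcal F\}. \tag{P}$$
A randomized algorithm has **ratio** $\gamma$ if its output $S$ is always independent and satisfies $z_{opt}\le\gamma\,\mathbb E f(S)$ on every instance.

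Fisher et al. (1978) proved that greedy has ratio $M+1$ when $\alpha=1$. The bound $\alpha M+1$ is Theorem 3 of Goundan and Schulz (2007). It was found independently by Calinescu et al. (2011), who also obtained the optimal ratio $e/(e-1)$ for a single matroid with a value oracle.

Further progress for $M\ge2$ has relied on a value oracle and an explicitly listed ground set. Lee et al. (2010) obtained the ratio $M+\epsilon$ by local search. Building on work of Singer and Thiery (2025) for linear objectives, Feldman and Ward (2026) reached $0.819M+O(\sqrt M)$. Singer and Thiery (2026) then obtained $M/2+o(M)$. Their algorithm, which is the closest to ours, lowers a numerical threshold and performs an exchange only if the value gained is a large multiple of the value lost. For linear objectives with known weights, Hajiaghayi and Mittal (2026) showed that the best polynomial-time ratio is $(\frac14+o(1))M$, unless NP $\subseteq$ BPP.

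Weaker oracles have also been considered. The preprint arXiv:2612.48037 implements continuous greedy using comparisons of $f$ on arbitrary pairs of sets, which an incremental oracle does not provide. Ajtai et al. (2016) studied the selection of a maximum by imprecise pairwise comparisons. In their model a deterministic algorithm must incur the comparison error twice, which in our terms is a factor $\alpha^2$.

## 2. Motivation

A small example shows why the known local search methods do not carry over to the incremental oracle.

**OBSERVATION 1.** *With only incremental and admissibility oracles, no deterministic algorithm for (P) has ratio below $\alpha M$, even if $f$ is linear.*

*Proof.* Let $E=\{g,o_1,\dots,o_M\}$, and let $\{g,o_j\}$ be the only circuit of matroid $j$. The oracle returns $g$ whenever $g$ is a candidate, and otherwise the candidate of smallest index. These answers are valid both for the weights $(1,0,\dots,0)$ and for the weights $(1,\alpha,\dots,\alpha)$, so the output is the same in both cases. A finite ratio in the first case forces the output $\{g\}$. In the second case, $z_{opt}=\alpha M$. $\square$

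Thus an algorithm cannot tell whether exchanging one element for many is profitable. Our response is to decide by a coin flip, at most once for each element. An exchange of one element for $m^2$ others is carried out with probability $1/m$. The expected loss is small if the new elements are worthless, and the expected gain is large if they are good.

It remains to choose which exchange to try. The oracle compares single elements, whereas an exchange brings in a set whose members may duplicate one another. Moreover, we can afford to lose the factor $\alpha$ only once. We let groups of exchanges compete in a shared context, and we turn the outcomes into a lottery.

Section 3 analyzes the exchange algorithm, assuming that suitable lotteries are available, and Section 4 constructs them. Section 5 contains our main result, Theorem 2: the ratio $(\frac12+\epsilon)\alpha M$ for all $M\ge M_0(\epsilon)$. It also contains lower bounds. Section 6 treats exponentially large ground sets, such as those of assignment problems.

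Our results are asymptotic, and $M_0(\epsilon)$ is very large. For $\alpha=1$ we attain the leading constant of Singer and Thiery (2026) with a weaker oracle, but we do not lower it.

## 3. The Exchange Greedy Algorithm and Matroid Intersections

The algorithm and its analysis use integers $m\ge2$, $d=m^2$, $L\ge d$ and $\ell\ge1$, and a number $\eta\in(0,1]$.

A **state** consists of sets $Z\subseteq S\subseteq U$. Here $S\in\mathcal F$ is the current solution, $U$ contains every element accepted so far, and $Z$ contains the *locked* elements, which can no longer be removed. In a given state:

- An **addition** is a set $D=\{e\}$ with $e\notin U$ and $S\cup D\in\mathcal F$.
- A **$j$-exchange** is a pair $(D,g)$ with $g\in S\setminus Z$, $D\subseteq E\setminus U$, $|D|=j$ and $(S\setminus\{g\})\cup D\in\mathcal F$.
- A **move** is an addition or a $d$-exchange. We write $D(a)$ for the set that move $a$ brings in, and $v(a)=\rho_{D(a)}(U)/|D(a)|$ for its average incremental value.
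- A **witness** is the set $D$ of an addition or of an $L$-exchange. If a witness exists, then so does a move.

The **level** $\theta$ of the state is the maximum of $\mu(X,U)$ over all unions $X$ of $\ell$ pairwise disjoint witnesses. If there is no such union, then $\theta=0$. A probability distribution $\pi$ on the moves is an **$\eta$-good lottery** if
$$\alpha\sum_a\pi(a)v(a)\ge\eta\,\theta. \tag{2}$$
The numbers $v(a)$ and $\theta$ need not be known to the algorithm.

> **EXCHANGE GREEDY ALGORITHM**
>
> **Initialization:** Let $S$, $U$ and $Z$ be empty.
>
> **Step 1:** If there is no witness, return $S$.
>
> **Step 2:** Compute an $\eta$-good lottery $\pi$.
>
> **Step 3:** Draw a move $a$, with probability proportional to $\pi(a)$ for additions and to $\pi(a)/m$ for exchanges.
>
> **Step 4a:** If $a$ is an addition $D$, set $S:=S\cup D$ and $U:=U\cup D$.
>
> **Step 4b:** If $a$ is an exchange $(D,g)$, then with probability $1/m$ set $S:=(S\setminus\{g\})\cup D$ and $U:=U\cup D$. With the remaining probability, set $Z:=Z\cup\{g\}$.
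>
> **Step 5:** Go to Step 1.

Each iteration increases $|S|+|Z|$. Hence there are at most $2r$ iterations, where $r$ is the largest size of an independent set.

**THEOREM 1.** *If every lottery in Step 2 is $\eta$-good, then the output $S$ of the EXCHANGE GREEDY ALGORITHM satisfies*
$$z_{opt}\le\frac m{m-1}\left(1+\frac{\alpha\,(M+L+M/m)}{2\eta}\right)\mathbb Ef(S)+(\ell-1)L\,f_{\max}.$$

Three ingredients of the proof follow Singer and Thiery (2026): exchanges with a large gain, increments measured against all previously accepted elements, and integration over a threshold. The second also appears in the analysis of Chekuri et al. (2015). We further need a known exchange property, which is implicit in Singer and Thiery (2025) and has a short proof for matroid intersections.

**LEMMA 1 (Feldman and Ward (2026), Lemma 2.2).** *Let $S,B\in\mathcal F$ be disjoint. There are sets $N_b\subseteq S$, for $b\in B$, such that:*

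1. *each $g\in S$ lies in at most $M$ of the sets $N_b$;*
2. *$S\cup\{b:N_b=\emptyset\}\in\mathcal F$;*
3. *$(S\setminus\{g\})\cup\{b:N_b=\{g\}\}\in\mathcal F$ for each $g\in S$.*

*Proof.* In matroid $j$, choose a maximal $B_j\subseteq B$ such that $S\cup B_j$ is independent, and contract $B_j$. Now $S$ and $B\setminus B_j$ are independent, and $S$ spans $B\setminus B_j$. For any $Y\subseteq B\setminus B_j$, the elements of $S$ in the fundamental circuits of the members of $Y$ span $Y$, so there are at least $|Y|$ of them. Hall's theorem gives an injection $\phi_j:B\setminus B_j\to S$ such that $(S\setminus\{\phi_j(b)\})\cup B_j\cup\{b\}$ is independent in matroid $j$.

Put $N_b=\{\phi_j(b): j\text{ with }b\notin B_j\}$. Injectivity gives the first claim. The other two hold because, for every $j$, we have $\{b:N_b=\emptyset\}\subseteq B_j$ and $\{b:N_b=\{g\}\}\subseteq B_j\cup\phi_j^{-1}(g)$. $\square$

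With each state we associate the quantity
$$C=\frac{M+L}2\,|S|+\frac M2\,|Z|.$$
It starts at zero and never decreases.

**LEMMA 2.** *Consider a state of level $\theta$. If $B\in\mathcal F$ is nonempty and disjoint from $U$, and $\mu(B,U)>\theta$, then $|B|\le(\ell-1)L+C$.*

*Proof.* By (1), $B$ does not contain $\ell$ pairwise disjoint witnesses. Remove from $B$ a maximal family of disjoint witnesses. This removes at most $(\ell-1)L$ elements and leaves a set $B'$ that contains no witness.

Apply Lemma 1 to $S$ and $B'$. No $N_b$ is empty, since $\{b\}$ would then be a witness. For the same reason, each $g\in S\setminus Z$ has fewer than $L$ elements $b$ with $N_b=\{g\}$. Each $g\in Z$ has at most $M$ such elements. Therefore
$$2|B'|\le\sum_{b\in B'}|N_b|+|\{b\in B':|N_b|=1\}|\le M|S|+L|S|+M|Z|=2C.\qquad\square$$

*Proof of Theorem 1.* Index the states by $t=0,\dots,\tau$, and write $U_t$, $\theta_t$ and $C_t$ accordingly. Let $S$ and $U$ be the final sets. Note that $\theta_\tau=0$.

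Let $T$ be an optimal solution. For $e\in T\setminus U$, put $y(e)=\rho_e(U\cup T_{<e})$. Then $0\le y(e)\le f_{\max}$ and
$$z_{opt}\le f(U\cup T)=f(U)+\sum_{e\in T\setminus U}y(e).$$

For $s>0$, let $T_s=\{e\in T\setminus U:y(e)\ge s\}$, and let $t$ be the first index with $\theta_t<s$. If $T_s$ is nonempty, then $\mu(T_s,U_t)\ge s$ by submodularity. Lemma 2 therefore gives
$$|T_s|\le(\ell-1)L+C_t\le(\ell-1)L+\sum_{i<\tau:\ \theta_i\ge s}(C_{i+1}-C_i).$$
Integrating over $s\in(0,f_{\max}]$, we find that in every run
$$z_{opt}\le f(U)+(\ell-1)Lf_{\max}+\sum_{t<\tau}\theta_t\,(C_{t+1}-C_t). \tag{3}$$

Next, consider one iteration, and condition on the history up to the end of its Step 2. Let $\kappa>0$ be the sum of the weights used in Step 3. An addition $a$ is carried out with probability $\pi(a)/\kappa$, and an exchange $a$ with probability $\pi(a)/(\kappa d)$. By (2),
$$\mathbb E\,[f(U_{t+1})-f(U_t)]=\frac1\kappa\sum_a\pi(a)v(a)\ge\frac{\eta\,\theta_t}{\alpha\kappa}. \tag{4}$$

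An addition raises $C$ by $(M+L)/2$, and an exchange that is carried out raises it by less than $d(M+L)/2$. An exchange $a$ leads to a lock with probability at most $\pi(a)/(\kappa m)$, and a lock raises $C$ by $M/2$. With $\Gamma=(M+L+M/m)/2$, this shows that
$$\mathbb E\,[C_{t+1}-C_t]\le\Gamma/\kappa. \tag{5}$$

By (4) and (5), the conditional expectation of $\theta_t(C_{t+1}-C_t)$ is at most $\alpha\Gamma/\eta$ times that of $f(U_{t+1})-f(U_t)$. We sum over the at most $2r$ iterations and use (3) to obtain
$$z_{opt}\le\Big(1+\frac{\alpha\Gamma}\eta\Big)\mathbb Ef(U)+(\ell-1)Lf_{\max}. \tag{6}$$

Finally, we compare $S$ with $U$. When a set $D$ is accepted in state $t$, give each $e\in D$ the weight $w(e)=\rho_e(U_t\cup D_{<e})$. Then $w(U)=f(U)$, and $f(S)\ge w(S)$ by submodularity. An element plays the role of $g$ in Step 4b at most once, because it is then either locked or removed for good. Its weight is already fixed at that moment, and a fresh coin removes it with probability $1/m$. Hence $\mathbb E\,w(U\setminus S)\le\mathbb Ef(U)/m$, and so
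$$\mathbb Ef(S)\ge(1-1/m)\,\mathbb Ef(U).$$
Substituting this into (6) proves the theorem. $\square$

## 4. Good Lotteries from an Approximate Incremental Oracle

We now implement Step 2 without function values. Let $m\ge4$, and let $K$ be the least integer with $K\ge3$ and $4m\ln K\le K-1$. Thus $K=O(m\log m)$. In this section,
$$L=d=m^2\qquad\text{and}\qquad\ell=8K^2m^3, \tag{7}$$
so the witnesses are exactly the sets $D(a)$ of the moves. Fix a state whose set $\mathcal A$ of moves is nonempty, and let $N=|\mathcal A|$.

> **RACE FOR A NONEMPTY SET $\mathcal X\subseteq\mathcal A$**
>
> **Step 1:** Set $B:=U$.
>
> **Step 2:** Each $a\in\mathcal X$ nominates the smallest element of $D(a)\setminus B$. Call the incremental oracle with context $B$ and the nominees as candidates, and add its answer to $B$.
>
> **Step 3:** If $D(a)\subseteq B$ for some $a\in\mathcal X$, declare one such move the winner. Otherwise go to Step 2.

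A race does not change the state. We run one race for each nonempty $\mathcal X$ with $|\mathcal X|\le K$ and record its winner as $\operatorname{win}(\mathcal X)$. From then on, $\operatorname{win}$ is a fixed function.

**LEMMA 3.** *Let $a=\operatorname{win}(\mathcal X)$ and $b\in\mathcal X$. If $W$ contains $D(c)$ for every $c\in\mathcal X\setminus\{b\}$, then $\alpha v(a)\ge\mu(D(b),U\cup W)$.*

*Proof.* For $e\in D(a)$, let $B_e$ be the context in which $e$ was chosen, and let $e'$ be the nominee of $b$ at that time. Each element of $B_e\setminus U$ was nominated either by another move, in which case it lies in $W$, or earlier by $b$, in which case it precedes $e'$. Thus $B_e\subseteq U\cup W\cup D(b)_{<e'}$, and
$$\alpha\rho_e(B_e)\ge\rho_{e'}(B_e)\ge\mu(D(b),U\cup W).$$
The set $B_e$ contains $U$ and all previously chosen elements of $D(a)$. Hence $\rho_{D(a)}(U)\ge\sum_{e\in D(a)}\rho_e(B_e)$, and the claim follows. $\square$

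Let $\nu$ be a distribution on $\mathcal A$, and let $c_1,\dots,c_K$ be independent samples from $\nu$. We say that $a$ **covers** $b$ under $\nu$ if
$$\Pr\big[\operatorname{win}(\{a,b,c_3,\dots,c_K\})=a\big]\ge\frac1{8K}.$$

**LEMMA 4.** *For every $\nu$ there is a move $a$ such that the moves not covered by $a$ have total probability at most $1/(2m)$ under $\nu$.*

*Proof.* By symmetry, $c_1=\operatorname{win}(\{c_1,\dots,c_K\})$ with probability at least $1/K$. So there is a move $a$ for which the event $\mathcal W$ that $\operatorname{win}(\{a,c_2,\dots,c_K\})=a$ has probability at least $1/K$.

Let $\sigma$ be the total probability of the moves not covered by $a$. Let $Y$ count the indices $j\ge2$ for which $c_j$ is such a move. For each $j\ge2$, the probability that $c_j$ is uncovered and $\mathcal W$ occurs is at most $\sigma/(8K)$. Hence $\mathbb E[Y\mid\mathcal W]\le(K-1)\sigma/8$.

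By Jensen's inequality, independence, and the bound $1-\exp(-1)>5/8$,
$$\exp\Big(-\frac{(K-1)\sigma}8\Big)\le\mathbb E[\exp(-Y)\mid\mathcal W]\le K\,\mathbb E\exp(-Y)\le K\exp\Big(-\frac{5(K-1)\sigma}8\Big).$$
It follows that $\sigma\le2\ln K/(K-1)\le1/(2m)$. $\square$

To cover *every* move most of the time, we use the weight-doubling method (see Clarkson (1995) and Freund and Schapire (1999)).

> **LOTTERY CONSTRUCTION**
>
> **Step 1:** Give each move weight 1, and set $R:=\lceil4m\log_2(2N)\rceil$.
>
> **Step 2:** For $j=1,\dots,R$, let $\nu_j$ be proportional to the current weights. Find a move $a_j$ as in Lemma 4 for $\nu_j$. Double the weight of each move that $a_j$ does not cover under $\nu_j$.
>
> **Step 3:** Return the distribution $\pi$ of the following experiment. Pick $j\in\{1,\dots,R\}$ uniformly. With probability $1-1/m$ output $a_j$, and otherwise output a sample from $\nu_j$.

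The samples from $\nu_j$ guard against interference. A good move may lose a race because other participants have absorbed its value. But then those participants are valuable themselves, and the lottery gives them a share.

**LEMMA 5.** *With the parameters (7), the lottery $\pi$ is $(1-3/m)$-good.*

*Proof.* The total weight grows by a factor of at most $1+1/(2m)$ per round. If a move is uncovered in $u$ rounds, then $2^u\le N(1+1/(2m))^R$, and therefore
$$u\le\log_2N+\frac R{2m\ln2}\le\frac Rm. \tag{8}$$

We may assume that $\theta>0$. Choose moves $b_1,\dots,b_\ell$ whose sets are pairwise disjoint and whose union $X$ has $\mu(X,U)=\theta$. For $W\subseteq E$, define
$$\Delta_i(W)=\sum_{e\in D(b_i)}\big[\rho_e(U\cup X_{<e})-\rho_e(U\cup W\cup X_{<e})\big].$$
Every summand is nonnegative, and $D(b_i)_{<e}\subseteq X_{<e}$. Hence
$$\mu(D(b_i),U\cup W)\ge\theta-\Delta_i(W). \tag{9}$$
Moreover, since $f$ is nondecreasing,
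$$\sum_{i=1}^\ell\Delta_i(W)=\rho_X(U)-\rho_X(U\cup W)\le\rho_W(U). \tag{10}$$

Fix a round $j$, and let $\bar v_j$ be the mean of $v$ under $\nu_j$. Draw $c_3,\dots,c_K$ independently from $\nu_j$, and put $W=D(a_j)\cup D(c_3)\cup\dots\cup D(c_K)$. By subadditivity,
$$\mathbb E\,\rho_W(U)\le d\,\big(v(a_j)+K\bar v_j\big). \tag{11}$$

Suppose that $a_j$ covers $b_i$ under $\nu_j$. By Lemma 3 and (9), we have $\Delta_i(W)\ge\theta-\alpha v(a_j)$ with probability at least $1/(8K)$. As $\Delta_i\ge0$, it follows that
$$\theta\le\alpha v(a_j)+8K\,\mathbb E\,\Delta_i(W).$$
Let $n_j$ be the number of indices $i$ for which $b_i$ is covered in round $j$. Summing over these indices and using (10) and (11), we get
$$n_j\theta\le\ell\alpha\,v(a_j)+8Kd\,\big(v(a_j)+K\bar v_j\big). \tag{12}$$

By (8), the average of $n_j$ over the rounds is at least $(1-1/m)\ell$. Let $V_1$ and $V_2$ be the averages of $v(a_j)$ and $\bar v_j$. We average (12) and divide by $\ell=8K^2dm$ to obtain
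$$\Big(1-\frac1m\Big)\theta\le\Big(\alpha+\frac1m\Big)V_1+\frac{V_2}m\le\alpha\,\frac{m+1}{m-1}\left[\Big(1-\frac1m\Big)V_1+\frac{V_2}m\right].$$
The expression in square brackets equals $\sum_a\pi(a)v(a)$. Since $(m-1)^2/(m(m+1))\ge1-3/m$, inequality (2) holds with $\eta=1-3/m$. $\square$

## 5. Improved Results over Matroid Intersections

Given $\epsilon\in(0,\frac12)$, put $m=5+\lceil4/\epsilon\rceil$, and take $K$, $L$ and $\ell$ as in Section 4.

> **RANDOMIZED ALGORITHM FOR (P)**
>
> **Step 1:** With probability $1/m$, call the incremental oracle with the empty context and candidates $\{e:\{e\}\in\mathcal F\}$, and return its answer as a singleton.
>
> **Step 2:** Otherwise, run the EXCHANGE GREEDY ALGORITHM with the LOTTERY CONSTRUCTION, and return its output.

**THEOREM 2.** *Fix $\epsilon\in(0,\frac12)$. There is an $M_0(\epsilon)=O(\epsilon^{-8}\log^2(1/\epsilon))$ such that the following holds for all $M\ge M_0(\epsilon)$ and all $\alpha\ge1$. Given an admissibility oracle and an $\alpha$-approximate incremental oracle for arbitrary contexts, the RANDOMIZED ALGORITHM FOR (P) runs in time polynomial in $|E|$, and the value $z_A$ of its output satisfies*
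$$z_{opt}\le\Big(\frac12+\epsilon\Big)\alpha M\cdot\mathbb E z_A .$$

*Proof.* Let $M_0=16K^2m^6$. For $M\ge M_0$ we have $m^2+2\le M/m$ and $\ell L\le M/(2m)$. Let $S$ be the output of the EXCHANGE GREEDY ALGORITHM. Theorem 1 and Lemma 5 give
$$z_{opt}\le\frac{\alpha M}2\cdot\frac{1+2/m}{(1-1/m)(1-3/m)}\,\mathbb Ef(S)+\frac{\alpha M}2\cdot\frac{f_{\max}}{\alpha m}.$$
On the other hand,
$$\mathbb Ez_A\ge\Big(1-\frac1m\Big)\mathbb Ef(S)+\frac{f_{\max}}{\alpha m}.$$
Since $(1-1/m)^2(1-3/m)\ge1-5/m$, we conclude that
$$z_{opt}\le\frac{\alpha M}2\cdot\frac{m+2}{m-5}\,\mathbb Ez_A\le\Big(\frac12+\epsilon\Big)\alpha M\cdot\mathbb Ez_A.$$
The running time is bounded in Section 5.1. $\square$

### 5.1. Discussion on the Running Time

Let $n=|E|$. There are at most $2n$ iterations. In each of them, the $N\le n+n^{d+1}$ moves are listed using the admissibility oracle. There are at most $N^K$ races, each with at most $Kd$ calls to the incremental oracle. The weights in the LOTTERY CONSTRUCTION are integers of at most $R+1$ bits, so the covering probabilities can be computed exactly by enumeration.

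The total time is therefore $n^{O(Kd)}=n^{O(\epsilon^{-3}\log(1/\epsilon))}$. Here we count an oracle call, or a draw from an explicit rational distribution, as one step. The exponent does not depend on $M$, and the algorithm needs no knowledge of $\alpha$, of $M$, or of the individual matroids. As in Theorem 3 of Goundan and Schulz (2007), the time does depend on $|E|$.

### 5.2. Applications of the Improved Result

The matroids enter our proofs only through Lemma 1. Feldman and Ward (2026) prove that lemma for all matroid $M$-parity constraints. Theorem 2 therefore extends to these constraints, and in particular to $M$-SET PACKING.

For linear objectives, a ranking of the elements is all that is needed, and the error term improves.

**COROLLARY 1.** *Fix $M\ge8$. Given an admissibility oracle and a ranking of $E$, one can sample in polynomial time an independent set that has ratio $M/2+O(M^{2/3})$ in expectation for every nonnegative linear objective consistent with the ranking.*

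*Proof.* Take $m=\lfloor M^{1/3}\rfloor$, $L=d$ and $\ell=1$. In Step 2 of the EXCHANGE GREEDY ALGORITHM, put all the probability on a move $a$ whose worst-ranked element is ranked best. For each consistent objective, $\theta$ is the weight of that element, so $v(a)\ge\theta$. Theorem 1 applies with $\eta=1$. $\square$

### 5.3. Limits to Further Improvement

We next show that Theorem 2 is asymptotically within a factor of two of the best possible. We also show that the leading term of the greedy bound cannot be reduced when $M=2$.

Part (a) below uses Theorem 1.5 of Hajiaghayi and Mittal (2026): for every $\delta>0$ and all sufficiently large $M$, it is NP-hard under randomized reductions to approximate unweighted $M$-DIMENSIONAL MATCHING within $M/(4+\delta)$. Part (b) adapts a construction of Gamlath et al. (2019) for online matching.

**OBSERVATION 2.** *Let $\alpha\ge1$, and consider algorithms that use only incremental and admissibility oracles. The following hold even for linear $f$.*

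*(a) For every $\epsilon>0$ and all sufficiently large $M$, no polynomial-time algorithm has ratio $\alpha M/(4+\epsilon)$, unless NP $\subseteq$ BPP.*

*(b) For $M=2$, no algorithm has ratio below $2\alpha$.*

*Proof.* Both parts use the same device. Start from a ranked ground set, and replace each element by $q$ consecutively ranked parallel copies. Let the oracle always return the best-ranked candidate. This fixes the distribution of the output $S$.

Let $w$ be 1 on the copies of an initial segment of the ranking and 0 elsewhere, and let $T$ be an independent subset of that segment. For each element of $T$, raise to $\alpha$ the weight of the copy least likely to be in $S$. The oracle is valid for the resulting linear function $f$, and
$$z_{opt}\ge\alpha|T|,\qquad\mathbb Ef(S)\le(1+\alpha/q)\,\mathbb Ew(S). \tag{13}$$

(a) Take an instance of $M$-DIMENSIONAL MATCHING. Let $w\equiv1$, and let $T$ be a maximum matching. If the ratio were $\alpha M/(4+\epsilon)$, then for a large constant $q$, (13) would give $\mathbb E|S|\ge(4+\epsilon/2)|T|/M$. Since $|S|\le|T|$, we would have $|S|\ge(4+\epsilon/3)|T|/M$ with probability at least $\epsilon/(6M)$. Repeating the algorithm then contradicts the cited hardness result, unless NP $\subseteq$ BPP.

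(b) Consider matchings in the bipartite graph that has an edge $u_iv_j$ of *height* $i+j-1$ for all $i,j\ge1$ with $i+j-1\le k$. Rank the edges by increasing height. Let $x_t$ be the expected number of output edges of height at most $t$. Because $1/(i+j-1)\le1/(4i-2)+1/(4j-2)$ and $S$ is a matching,
$$\sum_{t=1}^k\frac{x_t}{t(t+1)}\le\mathbb E\sum_{u_iv_j\in S}\frac1{i+j-1}\le\sum_{i=1}^k\frac1{2i-1}=\frac{\ln k}2+O(1).$$
As $\sum_{t\le k}1/(t+1)=\ln k+O(1)$, some $t$ has $x_t\le(\frac12+o(1))t$. The edges of height $t$ form a matching $T$ of size $t$. Apply (13) to the segment of edges of height at most $t$, and let $k$ and $q$ grow. $\square$

## 6. Improved Results over Exponentially Large Ground Sets

In the applications of Goundan and Schulz (2007), $f$ is easy to evaluate but $E$ is too large to list. We now treat this situation under the assumption that the constraints concern only the *types* of the elements.

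Let $E$ be the disjoint union of types $E_1,\dots,E_k$. A set is feasible if it has at most one element of each type and its set of types is independent in each of $M$ matroids on $\{1,\dots,k\}$. Making elements of the same type parallel shows that this is an intersection of $M$ matroids on $E$.

We are given a value oracle and an admissibility oracle for sets of types. We call the incremental oracle only with candidate sets of the form $E_i\setminus B$, and we assume that it reports when such a set is empty.

Take $m$ as in Section 5, with $L=m^3$ and $\ell=1$. Whether a set is a witness depends only on its types, provided that it avoids $U$ and repeats no type. Hence the type sets of all witnesses can be listed in time $k^{O(L)}$.

> **MOVE SELECTION BY TYPES**
>
> **Step 1:** For each type that admits an addition, call the oracle on that type with context $U$, and record the resulting addition.
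>
> **Step 2:** For each $g\in S\setminus Z$ and each type set $I$ of an $L$-exchange with $g$, build a set $D$ in $d$ steps, starting from $D=\emptyset$. In each step, call the oracle with context $U\cup D$ on every type of $I$ not yet used, and add to $D$ the answer of largest incremental value. Record the $d$-exchange $(D,g)$.
>
> **Step 3:** Put all the probability on a recorded move $a$ with the largest $v(a)$.

**THEOREM 3.** *Fix $\epsilon\in(0,\frac12)$, and let $m=5+\lceil4/\epsilon\rceil$. In the setting of this section, for all $\alpha\ge1$ and $M\ge2m^4$, the EXCHANGE GREEDY ALGORITHM with MOVE SELECTION BY TYPES has ratio $(\frac12+\epsilon)\alpha M$. It uses $k^{O(\epsilon^{-3})}$ operations and oracle calls, regardless of $|E|$.*

*Proof.* We show that the selection is $(1-1/m)$-good. Let $X$ be a witness with $\mu(X,U)=\theta$. If $X$ is an addition, then the recorded addition $a$ of the same type has $\alpha v(a)\ge\theta$.

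Otherwise, let $(X,g)$ be an $L$-exchange, and let $a=(D,g)$ be the move recorded for $g$ and the types of $X$. Let $X'$ consist of the $L-d$ elements of $X$ whose types do not occur in $D$. Each $e\in X'$ was a candidate in all $d$ steps, so $\alpha v(a)\ge\rho_e(U\cup D)$. Summing over $X'$ and using (1), we get
$$(L-d)\,\alpha v(a)\ge\rho_{X'}(U\cup D)\ge\rho_{X'}(U)-\rho_D(U)\ge(L-d)\theta-d\,v(a).$$
Since $\alpha\ge1$, this gives $\alpha v(a)\ge(1-d/L)\theta=(1-1/m)\theta$.

For $M\ge2m^4$ we have $L+2\le M/m$. By Theorem 1, the ratio is at most
$$\frac{\alpha M}2\cdot\frac{1+2/m}{(1-1/m)^2}\le\frac{\alpha M}2\cdot\frac{m+2}{m-5}\le\Big(\frac12+\epsilon\Big)\alpha M.$$
There are at most $2k$ iterations, and each takes $k^{O(L)}$ steps. $\square$

### 6.1. Separable Assignment with Matroid Constraints on the Bins

The following problem adds constraints on the bins to the SEPARABLE ASSIGNMENT problem of Fleischer et al. (2006).

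> **SEPARABLE ASSIGNMENT WITH $M$ MATROIDS**
>
> **Instance:** Items and bins, with a profit $p_{ij}\ge0$ for placing item $j$ in bin $i$. For each bin, a downward-closed family of feasible packings. Independence oracles for $M$ matroids on the bins.
>
> **Task:** Choose a set of bins that is independent in all $M$ matroids, and disjoint feasible packings for these bins, of maximum total profit.

As in Observation 1 of Goundan and Schulz (2007), let $E_i$ consist of the packings of bin $i$. Let $f$ credit each item with its largest profit among the chosen packings that contain it. This function is nondecreasing, submodular and easy to evaluate.

The incremental value of a packing is a sum of nonnegative residual item profits. An $\alpha$-approximation algorithm for the single-bin problem is therefore an incremental oracle for that type. We add polynomially many copies of the empty packing to each type, so that an answer outside the context is available when all increments are zero. Theorem 3 now yields the following.

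**COROLLARY 2.** *Fix $\epsilon\in(0,\frac12)$, and let $M\ge2(5+\lceil4/\epsilon\rceil)^4$. Suppose that each single-bin problem with nonnegative profits has a deterministic polynomial-time $\alpha$-approximation algorithm. Then SEPARABLE ASSIGNMENT WITH $M$ MATROIDS has a randomized polynomial-time algorithm with ratio $(\frac12+\epsilon)\alpha M$.*

## 7. Concluding Remarks and Open Questions

We have shown that, for many matroids, randomization asymptotically halves the bound $\alpha M+1$. This holds on an explicit ground set without function values, and on an exponentially large ground set with few types when values are available. Three questions remain.

- For large $M$, the best polynomial-time ratio without values lies between $(\frac14-o(1))\alpha M$ and $(\frac12+o(1))\alpha M$, unless NP $\subseteq$ BPP. What is the correct constant?
- The leading term $\alpha M$ is optimal for $M=2$ but not for large $M$. What is the smallest $M$ for which it can be reduced?
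- Our races call the oracle with dependent contexts. What is the best ratio when every context must be independent?
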